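# A Short Proof of the Graphical Criterion for Testing Instrumental Variables in Linear Non-Gaussian Acyclic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the IV-GIN condition of Xie et al., which tests a single candidate instrument in a linear non-Gaussian acyclic causal model. Their results rest on a theorem that characterizes the condition graphically. We give a short proof of both directions of that theorem, including its minimality clause. The separating set is found by choosing a basis in causal order, and one differentiation shows that it separates. The only outside result needed is the Darmois–Skitovitch theorem. We then consider the consequence drawn by Xie et al., that every valid conditional instrument satisfies the condition. This statement is false as printed. We give a five-variable counterexample, determine exactly when the statement holds, and prove a weaker independence that holds for every valid instrument.

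**Keywords:** instrumental variable; causal graph; non-Gaussianity; vertex cut

## 1. Introduction

An instrumental variable (IV) $Z$ identifies the effect of a treatment $X$ on an outcome $Y$ despite hidden confounding, possibly after adjustment for covariates $\mathbf W$. One would like to check from data whether a candidate is valid. Validity has testable consequences for discrete treatments [2], but not for continuous ones without further assumptions [3].

Xie et al. [1] assume linearity and non-Gaussian noise. Their IV-GIN condition asks that a suitable linear combination of $X$, $Y$ and $\mathbf W$ be independent of $(Z,\mathbf W)$. Their Theorem 3 characterizes this condition by treks in the causal graph. From it they deduce their Theorem 2, which says that the condition is necessary for validity, and their other results on testability.

The proof in [1] combines an imported factorization theorem with a case analysis of treks and ranks. The shortest other route known to us is that of Dai et al. [4]. It passes from independence to the rank of a matrix, from the rank to a system of disjoint paths, and from these paths to a cut by Menger's theorem. In this paper, we read the cut directly from the matrix. Our contributions are as follows:

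1. We prove Theorem 3 of [1] without path systems, determinant expansions, Menger's theorem, trek separation, or any lemma of [1].
2. We show that Theorem 2 of [1] cannot be proved as printed, because it is false. The same example refutes the completeness claim in Theorem 4 of [1].
3. We prove Theorem 2 of [1] in exactly the cases where it is true. These include every instrument that needs no covariates.

The wording of [1] leaves three points open: the meaning of faithfulness, the choice of surrogate variable when it is not unique, and a quantifier in one graphical condition. We fix each below. Section 5 shows that, in each case, the natural alternative would make Theorem 3 of [1] false.

## 2. Related Work

This section identifies the earlier results and ideas on which we draw.

### 2.1. Instrumental Variable Models

Silva and Shimizu [5] used non-Gaussianity to screen instruments and related the dependence of least-squares residuals to back-door paths. Subtracting the causal effect from the outcome is the auxiliary-variable device; see Chen et al. [6]. Guo et al. [7] extended the approach of [1] to nonlinear models. With covariates, they test against the residual of $Z$ as a tractable substitute for $(Z,\mathbf W)$. Zhang et al. [8] studied the link between conditional independence and independent residuals. Part 3 of our Theorem 2 is a least-squares version of these ideas.

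### 2.2. Causal Graphical Models

The generalized independent noise (GIN) condition was introduced in [9], and general graphical criteria appear in [4,10]. The closest work is [4]. Step 1 of our proof of Theorem 3 is its Theorem 1. The formulation by vertex cuts, and its translation into treks, are also found there.

The statement of our Lemma 1, that generic rank equals minimum cut size, is classical [11,12]. Its usual proof combines the Lindström–Gessel–Viennot lemma with Menger's theorem, as in [13]. Substituting zeros and ones for the edge weights avoids the first tool but still needs the second; see [14]. The idea of treating min–max theorems through generic matrices is also old [15,16]. What we add is the direct proof of Lemma 1, which we have not seen elsewhere.

## 3. Preliminaries

### 3.1. Notation and Graph Terminology

Let $G$ be a directed acyclic graph whose nodes $\mathbf V=\{V_1,\dots,V_n\}$ are numbered in causal order. A **path** has distinct nodes and may consist of one node. We write $\mathbf{Pa}$ for parents and $\mathbf{An}$ for ancestors, and count each node among its own ancestors.

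A **trek** is a path without colliders. It consists of two directed paths, its **legs**, which run from a common **top** to the two endpoints. A leg may be a single node. A set $\mathbf S$ **cuts** $\mathbf A$ from $\mathbf P$ if it meets every directed path from $\mathbf A$ to $\mathbf P$, endpoints included.

### 3.2. Instrumental Variable Model

Throughout, $X\to Y$ is an edge of $G$, and $G'$ is $G$ with this edge deleted. The nodes $X,Y,Z$ are distinct and lie outside $\mathbf W$. We put
$$\mathbf P=\{X,Y\}\cup\mathbf W,\qquad \mathbf Q=\{Z\}\cup\mathbf W,\qquad \mathbf A=\mathbf{An}(\mathbf Q).$$

**Definition 1** (Instrument Criteria [1,17]). *$Z$ is a valid IV for $X\to Y$ given $\mathbf W$ if:*

1. *no node of $\mathbf W$ is a descendant of $Y$;*
2. *$Z$ and $Y$ are d-separated by $\mathbf W$ in $G'$;*
3. *$Z$ and $X$ are d-connected given $\mathbf W$ in $G$.*

**Definition 2** (IV-GIN Condition [1]). *A surrogate is a combination $\omega^{\mathsf T}\mathbf P$, with $\omega\ne0$, that is uncorrelated with $\mathbf Q$. The pair $[Z\|\mathbf W]$ satisfies the IV-GIN condition if some surrogate is independent of $\mathbf Q$.*

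For a surrogate $\alpha X+\beta Y+\gamma^{\mathsf T}\mathbf W$, the vector $\gamma$ is determined by $(\alpha,\beta)$, and the partial covariances satisfy $\alpha\sigma_{ZX\cdot\mathbf W}+\beta\sigma_{ZY\cdot\mathbf W}=0$. The surrogate is therefore unique up to scale unless both partial covariances vanish.

### 3.3. Problem Setup

The variables, some of which may be hidden, satisfy
$$V_i=\sum_{V_j\in\mathbf{Pa}(V_i)}b_{ij}V_j+\varepsilon_i .$$
The noises are independent and non-Gaussian, with mean zero and finite positive variance. Hence $\mathbf V=M\varepsilon$, where $M=(I-B)^{-1}$ is lower triangular with unit diagonal. The entry $M_{ij}$ is the sum of the coefficient products along directed paths from $V_j$ to $V_i$. It is a nonzero polynomial exactly when $V_j\in\mathbf{An}(V_i)$.

The **generic rank** of a submatrix of $M$ is its rank when the edge coefficients are indeterminates.

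**Assumption 1** (Faithfulness). *At the true coefficients, submatrices of $M$ have their generic rank.*

This excludes only a null set of coefficients. We use it only for single entries and for blocks $M_{\mathbf P,\mathbf A}$. Both uses also follow from the customary rank faithfulness [18] of the covariance matrix $\Sigma$ of $\mathbf V$, because
$$M_{ij}\operatorname{Var}(\varepsilon_j)=\sigma_{V_iV_j\cdot\mathbf{Pa}(V_j)},\qquad \Sigma_{\mathbf P,\mathbf A}=M_{\mathbf P,\mathbf A}\operatorname{Cov}(\varepsilon_{\mathbf A})M_{\mathbf A,\mathbf A}^{\mathsf T},$$
and the last two factors are invertible.

Non-Gaussianity enters through the following classical result.

**Theorem 1** (Darmois–Skitovitch [19]). *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent. If $\sum_j\alpha_j\varepsilon_j$ and $\sum_j\beta_j\varepsilon_j$ are independent, then every $\varepsilon_j$ with $\alpha_j\beta_j\neq0$ is Gaussian.*

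## 4. Necessary Condition for Instrumental Variable

We begin with a valid instrument that fails the IV-GIN condition. We then state the corrected necessary condition and the graphical criterion, numbered as in [1]. Their proofs are in Appendix A.

### 4.1. A Motivating Example

Let $U$ be hidden, and consider the graph with edges
$$U\to W\to Z\to X\to Y,\qquad U\to X,\qquad U\to Y.$$
In $G'$, the only paths between $Z$ and $Y$ are $Z\leftarrow W\leftarrow U\to Y$ and $Z\to X\leftarrow U\to Y$. Both are blocked given $W$. Criteria 1 and 3 clearly hold, so $Z$ is a valid IV given $W$.

Take any nonzero edge coefficients and any non-Gaussian noises. Suppose that
$$\alpha X+\beta Y+\gamma W=(\alpha+\beta b_{YX})X+\gamma W+\beta b_{YU}U+\beta\varepsilon_Y$$
is independent of $Z$. The noises $\varepsilon_Z,\varepsilon_W,\varepsilon_U$ all occur in $Z$, so by Theorem 1 none occurs in this combination. Taking them in that order gives $\alpha+\beta b_{YX}=0$, then $\gamma=0$, then $\beta=0$. Thus $\alpha=\beta=\gamma=0$.

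Hence $[Z\|W]$ and $[Z\|\varnothing]$ both violate the IV-GIN condition. Generic positive coefficients make all variables correlated and satisfy Assumption 1. Faithfulness in the conditional-independence sense can be arranged as well (Appendix A.4). This refutes Theorem 2 of [1]. It also refutes Theorem 4 of [1], since a search over conditioning sets never accepts the valid instrument $Z$.

The derivation in [1] overlooks treks such as $W\leftarrow U\to Y$. This trek contains a covariate, but not on the leg that leads to $Y$.

### 4.2. IV-GIN Condition for Instrumental Variable

Such treks turn out to be the only obstruction. Call $\mathbf W$ **unconfounded** if $G'$ has no trek between $Y$ and a node $W\in\mathbf W$ that points into $W$ and contains no other node of $\mathbf W$. This holds, for example, when $\mathbf W$ is empty or contains all parents of its members.

**Theorem 2** (Necessary Condition for IV, Corrected). *Let $Z$ be a valid IV for $X\to Y$ given $\mathbf W$.*

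1. *If $\mathbf W$ is unconfounded, then $[Z\|\mathbf W]$ satisfies the IV-GIN condition.*
2. *Under Assumption 1, the converse holds.*
3. *In every case, the least-squares residual of $Y-b_{YX}X$ on $\mathbf W$ is a surrogate, and it is independent of the least-squares residual of $Z$ on $\mathbf W$.*

Parts 1 and 3 need neither faithfulness nor non-Gaussianity.

### 4.3. Graphical Implications of the IV-GIN Condition

The next theorem is the main result. It does not assume that $Z$ is valid.

**Theorem 3** (Graphical Criterion [1]). *Under Assumption 1, $[Z\|\mathbf W]$ satisfies the IV-GIN condition, and $[Z\|\tilde{\mathbf W}]$ violates it for every $\tilde{\mathbf W}\subsetneq\mathbf W$, if and only if:*

1. *there is a node $C\notin\mathbf W$ such that every trek between a node $V_p\in\mathbf P$ and a node $V_q\in\mathbf Q$ meets $\{C\}\cup\mathbf W$ on the leg ending at $V_p$;*
2. *each node of $\{C\}\cup\mathbf W$ has a directed path to a node of $\{X,Y\}$;*
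3. *no proper subset of $\mathbf W$ satisfies conditions 1 and 2.*

*Moreover, without the minimality requirement, the IV-GIN condition is equivalent to condition 1 alone.*

Condition 1 merges clauses (a) and (b) of [1]. The meeting point may be $V_p$ or the top, as in Examples 2 and 5 there. The proof rests on one lemma.

**Lemma 1.** *For arbitrary sets $\mathbf A,\mathbf P\subseteq\mathbf V$, the generic rank of $M_{\mathbf P,\mathbf A}$ is the least size of a set that cuts $\mathbf A$ from $\mathbf P$.*

**Example 1.** Take $Z\to X\to Y$ and $X\leftarrow U\to Y$, with $\mathbf W=\varnothing$. Condition 1 holds with $C=X$. Now add the edge $U\to Z$. The treks $Z\to X$ and $Z\leftarrow U\to Y$ have disjoint legs $Z\to X$ and $U\to Y$. No single node meets both, so the IV-GIN condition fails.

## 5. Discussion

We address three questions about the reading of Theorem 3.

*Is faithfulness to d-separation enough?* No. Let
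$$U=\varepsilon_U,\quad Z=2U+\varepsilon_Z,\quad X=U+Z+\varepsilon_X,\quad Y=X+2U+2Z+\varepsilon_Y. \tag{1}$$
Then $Y-3X=\varepsilon_Y-2\varepsilon_X$ is independent of $Z$, although condition 1 fails by Example 1. For suitable non-Gaussian noises, this model has no conditional independences at all (Appendix A.4). A rank form of faithfulness is therefore needed. The proof in [1] uses one implicitly when it infers ranks from the existence of paths.

*Can condition 2 require paths to both $X$ and $Y$?* No. Take the edges
$$U\to W\to Z,\qquad U\to Z,\qquad U\to X\to Y,\qquad W\to Y.$$
Condition 1 holds for $\{W\}$ with $C=X$. It fails for $\varnothing$ because of the disjoint legs $U\to X$ and $W\to Y$. Thus $\{W\}$ is minimal for the IV-GIN condition, yet no directed path joins $W$ and $X$.

*Can Definition 2 require every surrogate to be independent of $\mathbf Q$?* This changes nothing when surrogates are unique up to scale. In general it makes Theorem 3 false. Delete $U\to Z$ from the last graph. Conditions 1–3 still hold for $\{W\}$. The residual of $X$ on $W$ is now a surrogate, but it contains $\varepsilon_W$ and so depends on $W$.

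## 6. Conclusions and Further Work

We derived the graphical criterion for the IV-GIN condition from the Darmois–Skitovitch theorem and a basis chosen in causal order. We also showed that, under faithfulness, a valid instrument satisfies the condition exactly when its covariates are unconfounded. With covariates, a rejection therefore need not mean that the instrument is invalid. Testing against the residual of $Z$ avoids this problem. A graphical description of the invalid instruments that this weaker test detects is left for further work.

## Appendix A. Proofs

Appendices A.1 and A.2 contain the entire proof of Theorem 3.

### Appendix A.1. Proof of Lemma 1

**Proof.** Work over the field of rational functions in the edge coefficients. Let $m_i$ be row $i$ of $M$, restricted to the columns in $\mathbf A$. Since $M=I+BM$,
$$m_i=e_i+\sum_{V_j\in\mathbf{Pa}(V_i)}b_{ij}m_j, \tag{A1}$$
where $e_i$ is the unit vector of $V_i$ if $V_i\in\mathbf A$, and is zero otherwise. Let $L$ be the span of the rows of $\mathbf P$, so that $\dim L$ is the generic rank.

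*Every cut $\mathbf S$ has at least $\dim L$ nodes.* Call a node shielded if every directed path from $\mathbf A$ to it meets $\mathbf S$. A shielded node outside $\mathbf S$ is not in $\mathbf A$, and all its parents are shielded. By (A1) and induction, the row of every shielded node lies in the span of the rows of $\mathbf S$. All nodes of $\mathbf P$ are shielded, so $\dim L\le|\mathbf S|$.

*Some cut has $\dim L$ nodes.* Scan $V_1,\dots,V_n$ in order. Put $V_i$ into $\mathbf S$ if $m_i$ lies in $L$ but not in the span of the rows already chosen. The chosen rows form a basis of $L$, so $|\mathbf S|=\dim L$.

Suppose that $m_i\in L$ and $V_i\notin\mathbf S$. Then
$$m_i=\sum_{V_s\in\mathbf S,\ s<i}c_s\,m_s \tag{A2}$$
for some rational functions $c_s$. This forces $V_i\notin\mathbf A$, since otherwise column $i$ of (A2) would read $1=0$. Now let $V_j$ be a parent of $V_i$. The indeterminate $b_{ij}$ occurs in no row before row $i$. Differentiating (A1) and (A2) with respect to it gives
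$$m_j=\frac{\partial m_i}{\partial b_{ij}}=\sum_{V_s\in\mathbf S,\ s<i}\frac{\partial c_s}{\partial b_{ij}}\,m_s\in L.$$

Take a directed path that ends in $\mathbf P$ and avoids $\mathbf S$, and trace it backward. By the last paragraph, each of its nodes has its row in $L$ and lies outside $\mathbf A$. Hence $\mathbf S$ cuts $\mathbf A$ from $\mathbf P$. □

### Appendix A.2. Proof of Theorem 3

**Proof.** *Step 1: from independence to rank.* By Assumption 1, the noises occurring in $\mathbf Q$ are exactly those of $\mathbf A$. Therefore $\omega^{\mathsf T}\mathbf P$ is independent of $\mathbf Q$ if and only if $\omega^{\mathsf T}M_{\mathbf P,\mathbf A}=0$. Here "if" holds because the two involve disjoint sets of noises, and "only if" is Theorem 1 applied to each member of $\mathbf Q$. Independence implies zero correlation, so any such $\omega\neq0$ gives a surrogate. Since $|\mathbf P|=|\mathbf W|+2$, the IV-GIN condition is equivalent to
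$$\operatorname{rank}M_{\mathbf P,\mathbf A}\le|\mathbf W|+1.$$

*Step 2: from rank to a cut.* By Assumption 1 and Lemma 1, this inequality says that some set of at most $|\mathbf W|+1$ nodes cuts $\mathbf A$ from $\mathbf P$. Every cut contains $\mathbf W$, because $\mathbf W\subseteq\mathbf A\cap\mathbf P$, and supersets of cuts are cuts. So the IV-GIN condition holds if and only if $\{C\}\cup\mathbf W$ is a cut for some $C\notin\mathbf W$.

*Step 3: from a cut to treks.* The top of a trek between $\mathbf P$ and $\mathbf Q$ lies in $\mathbf A$, so a cut meets the leg ending in $\mathbf P$. Conversely, take a directed path from $\mathbf A$ to $\mathbf P$, and keep only the part starting at its last node $a$ in $\mathbf A$. A directed path from $a$ to $\mathbf Q$ stays in $\mathbf A$, so the two paths share only $a$ and form a trek. Condition 1 then makes the first path meet $\{C\}\cup\mathbf W$. Thus the IV-GIN condition is equivalent to condition 1.

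*Step 4: minimality.* Suppose that $\mathbf W$ satisfies condition 1 with the node $C$. Replace $\mathbf W$ by $\mathbf W\cap\mathbf{An}(Y)$, and replace $C$ by $X$ if $C\notin\mathbf{An}(Y)$. Condition 2 now holds. The cut property persists, because $\mathbf A$ can only shrink and directed paths to $X$ or $Y$ stay in $\mathbf{An}(Y)$.

So every set satisfying condition 1 contains a set satisfying conditions 1 and 2. The two families therefore have the same minimal members, which is the assertion of the theorem. □

### Appendix A.3. Proof of Theorem 2

**Proof.** First, $Y\notin\mathbf A$. Indeed, $Y$ has no descendant in $\mathbf W$ by criterion 1, so a directed path from $Y$ to $Z$ would violate criterion 2. Consequently, all directed paths to $\mathbf Q$ lie in $G'$.

Next, $\mathbf W$ is unconfounded if and only if
$$\text{every directed path in }G'\text{ from }\mathbf A\text{ to }Y\text{ meets }\mathbf W. \tag{A3}$$
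If a forbidden trek exists, its leg to $Y$ violates (A3). Conversely, take a path violating (A3), and start it at its last node $a$ in $\mathbf A$. Join it to a directed path from $a$ to $\mathbf Q$, stopped at its first node $q$ in $\mathbf Q$. This gives a trek in $G'$ with no node in $\mathbf W$ except possibly $q$. Criterion 2 excludes $q=Z$. Hence $q\in\mathbf W$ and $q\neq a$, so the trek is forbidden.

Consider the model on $G'$ with the same noises and remaining coefficients. It leaves $\mathbf Q$ unchanged and replaces the value of $Y$ by $R=Y-b_{YX}X$. For $v\in\mathbf Q\cup\{Y\}$, substitute its structural equations backward, stopping at nodes of $\mathbf W$. This writes the value of $v$ as
$$\eta_v+(\text{a linear combination of nodes of }\mathbf W\text{ earlier than }v). \tag{A4}$$
Here $\eta_v$ is a combination of the noises of $\mathbf D_v$, the set of nodes with a directed path to $v$ in $G'$ that avoids $\mathbf W\setminus\{v\}$.

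*Part 1.* By (A3), $\mathbf D_Y$ is disjoint from $\mathbf A$. Hence $\eta_Y$, which has the form $Y-b_{YX}X-\gamma^{\mathsf T}\mathbf W$, is independent of $\mathbf Q$.

*Part 2.* Let $\rho$ be a path violating (A3). Let $\pi$ be a path from $Z$ to $X$ that is d-connecting given $\mathbf W$ in $G$. Every node of $\pi$ lies in $\mathbf A\cup\mathbf{An}(X)$. So $\pi$ avoids $Y$ and is also d-connecting in $G'$.

The paths $\pi$ and $\rho$ are disjoint. Otherwise, follow $\pi$ until it first meets $\rho$, and then follow $\rho$ to $Y$. The junction is neither a collider nor in $\mathbf W$, so the resulting path violates criterion 2.

Let $\tau$ be the longest final segment of $\pi$ that is directed toward $X$. It contains no collider of $\pi$, so it avoids $\mathbf W$. Its first node is an ancestor of $Z$ or of a collider of $\pi$, and hence lies in $\mathbf A$. Thus $\tau$ and $\rho$ are disjoint directed paths from $\mathbf A$ to $\mathbf P$ that avoid $\mathbf W$. No set $\{C\}\cup\mathbf W$ meets both, so the IV-GIN condition fails by Step 2 of Appendix A.2.

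*Part 3.* We use the standard walk form of d-connection [20]: two nodes outside $\mathbf W$ are d-connected given $\mathbf W$ if they are joined by a walk whose colliders lie in $\mathbf W$ and whose non-colliders do not.

Link two distinct nodes $v,v'\in\mathbf Q\cup\{Y\}$ when $\mathbf D_v\cap\mathbf D_{v'}\neq\varnothing$. A node in this intersection lies outside $\mathbf W$. A shortest chain of links from $Z$ to $Y$ would therefore give a walk of the above kind in $G'$, with the intermediate nodes of the chain as its colliders. Criterion 2 excludes this.

Let $I$ consist of the nodes reachable from $Z$ by links, and let $J$ be the rest, so that $Y\in J$. The families $(\eta_v)_{v\in I}$ and $(\eta_v)_{v\in J}$ involve disjoint sets of noises and are independent. By the triangular form (A4), the span of $\mathbf W$ is the orthogonal sum of the spans of $(\eta_w)_{w\in\mathbf W\cap I}$ and $(\eta_w)_{w\in\mathbf W\cap J}$.

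The residual of $Z$ on $\mathbf W$ equals that of $\eta_Z$, so it is a combination of the first family. Likewise, the residual of $R$ is a combination of the second. The two residuals are thus independent. Finally, the residual of $R$ is uncorrelated with $\mathbf W$ and with the residual of $Z$, hence with $\mathbf Q$. Its coefficient on $Y$ is 1, so it is a surrogate. □

### Appendix A.4. Faithfulness of the Counterexamples

Fix coefficients for which the model with standard Gaussian noises is faithful to d-separation. Give each noise the law $(1-t)N(0,1)+tN(0,2)$, which is non-Gaussian for $0<t<1$. All marginal densities are continuous in their arguments and in $t$.

A conditional independence is an identity $f_{\mathbf{RST}}f_{\mathbf T}=f_{\mathbf{RT}}f_{\mathbf{ST}}$ between such densities. If it fails at some point for $t=0$, it fails there for all small $t$. There are finitely many such statements, so the model remains faithful for small $t>0$.

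In Section 4.1, almost every choice of coefficients gives a faithful Gaussian model [21]. In model (1) with unit noise variances, the covariance matrix of $(U,Z,X,Y)$ is
$$\Sigma=\begin{pmatrix}1&2&3&9\\2&5&7&21\\3&7&11&31\\9&21&31&92\end{pmatrix}.$$
List the pairs as $UZ,UX,UY,ZX,ZY,XY$. The quantities $\sigma_{ij}\sigma_{kk}-\sigma_{ik}\sigma_{jk}$, for the two choices of a third variable $k$, are
$$(1,-5),\quad(1,-3),\quad(3,6),\quad(1,-7),\quad(3,14),\quad(4,8).$$
The corresponding entries of $\Sigma^{-1}$ are $3,1,-2,1,-2,-1$. No marginal or partial correlation vanishes, so the Gaussian model has no conditional independences.
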